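# Rigidity of Strongly Quasiconvex Mixed and Inverse Mixed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Recent proximal point algorithms apply to mixed and inverse mixed variational inequalities whose bifunction is strongly quasiconvex in its second variable. We ask how much nonconvexity this hypothesis allows when the data are continuous. For inverse problems on $\mathbb R^n$, $n\ge2$, we find all compatible operators. They are either affine or of the form $b_0+g(\langle c,\cdot\rangle)b$, with $\|c\|=1$, $b\neq0$, $g\in W^{2,2}_{\rm loc}$ and $g'>0$. In the second case, the infimum of the exponential types of the compatible functions is exactly $\frac18\int(g''/g')^2$. Under subexponential growth, the problem is therefore either a minimization problem or a strongly convex one. A mixed variational inequality satisfying the hypothesis on a closed convex set is shown to be equivalent to a strongly convex one with the same operator and modulus. For monotone Lipschitz-continuous operators, we also obtain the exact range of constant step sizes of the standard proximal point method.

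**Keywords:** Strong quasiconvexity; inverse mixed variational inequalities; Liouville theorems; hidden convexity; proximal point algorithms

## 1 Introduction

Consider a nonempty closed convex set $K\subseteq\mathbb R^n$ and continuous maps $T:K\to\mathbb R^n$ and $\varphi:K\to\mathbb R$. The *mixed variational inequality* and the *inverse mixed variational inequality* with these data are

$$\text{find }\bar x\in K:\ \langle T(\bar x),y-\bar x\rangle+\varphi(y)-\varphi(\bar x)\ge0\quad\forall y\in K,\tag{MVI}$$

$$\text{find }\bar x\in K:\ \langle \bar x,T(y)-T(\bar x)\rangle+\varphi(y)-\varphi(\bar x)\ge0\quad\forall y\in K.\tag{IMVI}$$

In both cases we write $f(\bar x,y)$ for the left-hand side.

These problems are the main applications of the relaxed-inertial proximal point algorithm of Grad, Lara and Marcavillaca [7]. That work builds on [9] and was recently extended to Hadamard manifolds in [6] (see also [5, 8]). Its convergence theorem takes $K$ to be an affine subspace and replaces convexity by the following assumption, which uses a notion due to Polyak [14]:

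**(A4)** there is $\gamma>0$ such that $f(x,\cdot)$ is strongly quasiconvex on $K$ with modulus $\gamma$ for every $x\in K$.

Quasiconvexity is not preserved by sums, so (A4) asks much more than the strong quasiconvexity of $\varphi$. The fractional examples in [7, Section 4.1] are defined on slabs, and their denominators prevent one from using the same formulas on the whole space. This suggests a question that seems not to have been raised: *which nonconvex problems (IMVI) and (MVI) actually satisfy (A4)?*

The closest results we know concern linear perturbations. Crouzeix [3] showed that a function is convex when all its linear perturbations are quasiconvex. Khanh and Lassonde [10] proved that, under a mild boundary condition, the multiples of one nonconstant linear form suffice. Small linear perturbations are studied in [1, 13], and sums with separated variables in [4]. In (IMVI), however, the perturbation $\langle x,T(\cdot)\rangle$ is nonlinear and is itself unknown. Páles [12] proved that a map sending open segments into open segments is linear-fractional, provided that its range is not collinear. The collinear case, which his theorem leaves out, is where all the nonaffine operators turn out to lie.

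Our main result, Theorem 8, concerns a continuous nonconstant function $u$ on $\mathbb R^n$, $n\ge2$. It says that some continuous $\varphi$ makes $\varphi+tu$ strongly quasiconvex with modulus $\gamma$ for all $t\in\mathbb R$ if and only if $u=g(\langle c,\cdot\rangle)$, with $\|c\|=1$, $g\in W^{2,2}_{\rm loc}(\mathbb R)$ and $g'>0$. Moreover, the infimum over all such $\varphi$ satisfies

$$\inf_\varphi\ \limsup_{\|y\|\to\infty}\frac{\log\varphi(y)}{\|y\|}=\frac18\int_{\mathbb R}\Big(\frac{g''}{g'}\Big)^2 .$$

No differentiability is assumed: the Sobolev regularity is forced by quasiconvexity. This yields a complete list of the operators for which (IMVI) can satisfy (A4) on $\mathbb R^n$, $n\ge2$ (Theorem 10). It also yields a Liouville theorem: if $\varphi$ grows subexponentially and $T$ is not constant, then $T$ is affine and $\varphi$ is strongly convex (Corollary 11).

For (MVI) under (A4), on any $K$, we show that $\varphi$ can be replaced by a strongly convex function with the same modulus (Theorem 16). If $T$ is also monotone and $L$-Lipschitz-continuous, the method of [9] with constant step $\beta$ converges for all such problems exactly when $\beta(L^2-\gamma^2)<2\gamma$ (Theorem 18). By comparison, the parameter conditions of [5, 6, 7, 9], with the usual Lipschitz-type constant $\eta=L/2$, require $\gamma>6L$.

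Section 2 fixes the notation, Section 3 proves the main result, and Section 4 treats the two variational inequalities.

## 2 Preliminaries and Basic Definitions

We use the Euclidean inner product and norm. A function $h:K\to\mathbb R$ is *$\gamma$-strongly quasiconvex* when

$$h((1-\lambda)x+\lambda y)\le\max\{h(x),h(y)\}-\lambda(1-\lambda)\frac\gamma2\|x-y\|^2\tag{2.1}$$

for all $x,y\in K$ and $\lambda\in[0,1]$. It is *$\gamma$-strongly convex* when, for the same $x,y,\lambda$,

$$h((1-\lambda)x+\lambda y)\le(1-\lambda)h(x)+\lambda h(y)-\lambda(1-\lambda)\frac\gamma2\|x-y\|^2.\tag{2.2}$$

Quasiconvexity is (2.1) with $\gamma=0$. From now on, $\gamma>0$ is fixed.

**Lemma 1** (cf. [11, Theorem 1 and Corollary 3]) *A lower semicontinuous $\gamma$-strongly quasiconvex function on a nonempty closed convex set is coercive and has exactly one minimizer.*

For $p\in\mathbb R^n$, put $\varphi_p:=\varphi+\langle p,\cdot\rangle$, and let

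$$Q(\varphi):=\{p\in\mathbb R^n:\ \varphi_p\text{ is }\gamma\text{-strongly quasiconvex on }K\}.$$

The next lemma is the classical argument of [3, 10], with the modulus kept.

**Lemma 2** *If $p\in Q(\varphi)$ and $\varphi_p(x)=\varphi_p(y)$, then $\varphi$ satisfies (2.2) at the pair $x,y$. Consequently, if $\operatorname{int}K\ne\emptyset$, $\varphi$ is continuous and $Q(\varphi)$ contains a line, then $\varphi$ is $\gamma$-strongly convex.*

**Proof.** For $\varphi_p$ and this pair, (2.1) and (2.2) coincide, and linear terms do not affect (2.2). A line with direction $c$ contains a suitable $p$ whenever $\langle c,y-x\rangle\neq0$, and such pairs are dense in $K\times K$. ∎

The *exponential type* of $\varphi:\mathbb R^n\to\mathbb R$ is

$$\tau(\varphi):=\limsup_{\|y\|\to\infty}\frac{\log\max\{\varphi(y),1\}}{\|y\|}\in[0,+\infty].$$

Let $\mathcal G$ be the set of $g\in C^1(\mathbb R)$ such that $g'$ is everywhere positive and locally absolutely continuous, with $g''\in L^2_{\rm loc}(\mathbb R)$. For $g\in\mathcal G$, define

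$$E(g):=\int_{\mathbb R}\Big(\frac{g''(s)}{g'(s)}\Big)^2ds\in[0,+\infty].$$

Thus $E(g)=0$ exactly when $g$ is affine.

## 3 Lines of Strongly Quasiconvex Functions

Throughout this section, $n\ge2$ and $u:\mathbb R^n\to\mathbb R$ is continuous and nonconstant. We study the set

$$\Phi(u):=\{\varphi\in C(\mathbb R^n):\ \varphi+tu\text{ is }\gamma\text{-strongly quasiconvex for every }t\in\mathbb R\}.$$

### 3.1 Necessary Conditions

In this subsection we assume $\Phi(u)\ne\emptyset$ and fix $\varphi\in\Phi(u)$.

**Lemma 3** *There are a unit vector $c$ and a continuous nondecreasing function $g$ such that $u=g(\langle c,\cdot\rangle)$.*

**Proof.** The functions $\pm u$ are pointwise limits of $\varphi/t\pm u$ as $t\to+\infty$, so both are quasiconvex. For $\inf u<\ell<\sup u$, the closed set $\{u\le\ell\}$ and its complement are therefore nonempty and convex. By separation, $\{u\le\ell\}$ is a closed half-space. These half-spaces are nested, so they have a common outer unit normal $c$. It follows that $\langle c,y\rangle\le\langle c,y'\rangle$ implies $u(y)\le u(y')$. ∎

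Since $n\ge2$, we can choose a unit vector $\xi\perp c$. For $\ell\ge\varphi(sc)$, let

$$R(s,\ell):=\max\{r\ge0:\ \varphi(sc+r\xi)\le\ell\},$$

and put $R(s,\ell):=0$ otherwise. By Lemma 1, $R$ is well defined and locally bounded. For $\ell\ge\varphi(sc)$, continuity gives $\varphi(sc+R(s,\ell)\xi)=\ell$, so $R(s,\cdot)$ is strictly increasing on that range.

The convexity of the sets $\{\varphi-tu\le\ell\}$ gives the following property.

**(P)** For all $\ell,t\in\mathbb R$, the function $s\mapsto R(s,\ell+tg(s))$ is concave on every interval on which $\ell+tg(s)\ge\varphi(sc)$.

We first deduce the regularity of $g$. The key point is that (P) survives mollification in the level $\ell$.

**Proposition 4** *The function $g$ belongs to $\mathcal G$.*

**Proof.** Let $I=[-N,N]$ be any interval with $g(-N)<g(N)$, and take $\ell_0\ge2+\max_{|s|\le N+1}\varphi(sc)$. For $|\ell-\ell_0|\le2$, the functions $R(\cdot,\ell)$ are concave and uniformly bounded on $[-N-1,N+1]$. Hence they have a common Lipschitz constant on $I$.

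Let $\chi$ be a smooth even probability density supported in $[-1,1]$, with $\chi'<0$ on $]0,1[$. For $s\in I$ and $|\delta|\le1$, define

$$S(s,\delta):=\int R(s,\ell_0+\delta-\theta)\chi(\theta)\,d\theta .$$

This function is smooth in $\delta$, and $F:=S(\cdot,0)$ is concave and Lipschitz-continuous on $I$. The function

$$A(s):=\partial_\delta S(s,0)=\int_0^1\big(R(s,\ell_0+\theta)-R(s,\ell_0-\theta)\big)|\chi'(\theta)|\,d\theta$$

is Lipschitz-continuous and positive, so $\min_IA>0$. Let $M$ be a common upper bound for $A$ and $|\partial^2_\delta S|$.

For $h>0$ with $s\pm h\in I$, write

$$d_-:=g(s)-g(s-h),\qquad d_+:=g(s+h)-g(s),$$

$$D_h(s):=2F(s)-F(s-h)-F(s+h)\ge0.$$

Suppose that $d_-+d_+>0$, and let $\mu:=d_-/(d_-+d_+)\in[0,1]$. For $|\delta|\le1$, apply (P) with $t=\delta/(d_-+d_+)$ and integrate against $\chi$. Together with Taylor's formula, this gives

$$2F(s)\ge S(s-h,-\mu\delta)+S(s+h,(1-\mu)\delta)\ge F(s-h)+F(s+h)+\delta Z-\frac M2\delta^2,$$

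where $Z:=(1-\mu)A(s+h)-\mu A(s-h)$. As $|Z|\le M$, we may take $\delta=Z/M$, and we get $Z^2\le2MD_h(s)$. Also $|Z-(1-2\mu)A(s)|\le h\operatorname{Lip}(A)$. Therefore

$$(d_+-d_-)^2\le C\big(h^2+D_h(s)\big)(d_++d_-)^2,\tag{3.1}$$

with $C$ independent of $s$ and $h$. This also holds when $d_-=d_+=0$.

Now let $h=2N/m$ and $s_j=-N+jh$, and put

$$d_j:=g(s_{j+1})-g(s_j),\qquad \varepsilon_j:=\sqrt{C(h^2+D_h(s_j))}.$$

The sum $\sum_{j=1}^{m-1}D_h(s_j)$ telescopes and is at most $2h\operatorname{Lip}(F)$. Hence $\sum_{j=1}^{m-1}\varepsilon_j^2\le C'h$, with $C'$ independent of $m$. In particular, all $\varepsilon_j\le1/2$ when $m$ is large.

By (3.1), $d_{j-1}$ then vanishes if and only if $d_j$ does. Since $\sum_jd_j>0$, all the $d_j$ are positive, and

$$|\log d_j-\log d_{j-1}|\le\log\frac{1+\varepsilon_j}{1-\varepsilon_j}\le4\varepsilon_j .$$

Let $\Lambda_m$ be the piecewise affine interpolant of the values $\Lambda_m(s_j)=\log(d_j/h)$, $0\le j<m$, taken constant on the last cell. Then $\int_I(\Lambda_m')^2\le16C'$. The numbers $d_j/h$ have mean $(g(N)-g(-N))/(2N)$, so $\Lambda_m$ takes the logarithm of this fixed number as a value.

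Thus $\{\Lambda_m\}_m$ is bounded in $W^{1,2}(I)$, and a subsequence converges uniformly to some $\Lambda\in W^{1,2}(I)$. Passing to the limit in $g(s_j)-g(-N)=h\sum_{i<j}e^{\Lambda_m(s_i)}$, we obtain

$$g(s)-g(-N)=\int_{-N}^se^{\Lambda}\qquad\forall s\in I.$$

Since $N$ can be arbitrarily large, $g\in\mathcal G$. ∎

We turn to the growth of $\varphi$. Put $w(v):=R(0,e^v)$. This function is nondecreasing, and positive for large $v$. If $\varphi(sc)\le e^v$ for all $|s|\le N$, then $R(\cdot,e^v)$ is concave and nonnegative on $[-N,N]$, and so

$$|R(s,e^v)-w(v)|\le\frac{|s|}N\,w(v)\qquad\text{for }|s|\le N.\tag{3.2}$$

Indeed, the lower bound for $R(s,e^v)$ follows by comparison with a chord. The upper bound then follows from $R(s,e^v)+R(-s,e^v)\le2w(v)$.

The next lemma says that a nonaffine $g$ makes $R(s,\cdot)$ slowly varying in the sense of Karamata.

**Lemma 5** *If $g$ is not affine, then $R(s,e^{v+\theta})/w(v)\to1$ as $v\to+\infty$, uniformly for $s$ and $\theta$ in bounded sets.*

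**Proof.** The case $\theta=0$ follows from (3.2), because $N$ is arbitrary. As $w$ is nondecreasing, it remains to prove that $w(v+1)/w(v)\to1$.

Choose $s$ and $h$ for which the increments $d_\pm$ defined above are different. For a small $t$ with the sign of $d_+-d_-$, the numbers $\theta_\pm:=\log(1\pm td_\pm)$ satisfy $\theta_-+\theta_+>0$. For large $v$, apply (P) on $[s-h,s+h]$ to the levels $e^v(1+t(g(\cdot)-g(s)))$. Using the case $\theta=0$, we get

$$(1+o(1))\,w(v)\ge\tfrac12w(v+\theta_-)+\tfrac12w(v+\theta_+).$$

Let $X_m$ be the sum of $m$ independent random variables, each equal to $\theta_-$ or $\theta_+$ with probability $1/2$. For fixed $m$, iterating the last inequality gives

$$(1+o(1))\,w(v)\ge\mathbb E\,w(v+X_m)\ge\mathbb P(X_m\ge1)\,w(v+1)\qquad\text{as }v\to+\infty.$$

By the law of large numbers, $\mathbb P(X_m\ge1)\to1$ as $m\to\infty$, and the claim follows. ∎

**Proposition 6** *One has $E(g)\le8\tau(\varphi)$.*

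**Proof.** We may assume that $g$ is not affine and that $\tau(\varphi)<+\infty$. Fix $\sigma>\tau(\varphi)$. There is $v_0>0$ such that, for $v\ge v_0$, one has $\varphi\le e^v$ on the ball of radius $v/\sigma$ centered at the origin. By the definition of $w$ and (3.2), for $v\ge v_0$,

$$w(v)\ge\frac v\sigma,\qquad |R(s,e^v)-w(v)|\le\sigma|s|\frac{w(v)}v\quad\text{if }|s|\le \frac v\sigma.\tag{3.3}$$

*Choice of scales.* Let $J(V):=\int_{v_0}^Vw(v)v^{-1}dv$. We claim that $\liminf_{V\to\infty}J(V)/w(V)\le1$. Otherwise, for some $\varepsilon>0$, one has $J(V)\ge(1+\varepsilon)VJ'(V)$ for almost all large $V$. This gives $J(V)=O(V^{1/(1+\varepsilon)})$, whereas $J(V)\ge(V-v_0)/\sigma$ by (3.3).

Choose $V_j\to\infty$ with $\limsup_jJ(V_j)/w(V_j)\le1$, and define

$$a_j(s):=\frac1{w(V_j)}\int_{v_0}^{V_j}\big(w(v)-R(s,e^v)\big)\,dv .$$

Since $w(V_j)\to\infty$, any fixed bounded range of $v$ contributes $o(1)$, locally uniformly in $s$. For $v\ge\max\{v_0,\sigma N\}$, the integrand is convex on $[-N,N]$ and obeys (3.3). Thus, on each compact interval, $a_j$ differs by $o(1)$ from a convex function bounded in absolute value by $(\sigma+o(1))|s|$.

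After passing to a diagonal subsequence, $a_j$ converges pointwise on $\mathbb R$ to a convex function $a$ with $|a(s)|\le\sigma|s|$. The slopes of $a$ lie in $[-\sigma,\sigma]$. Its second derivative, which exists almost everywhere, therefore satisfies

$$\int_{\mathbb R}a''(s)\,ds\le2\sigma.\tag{3.4}$$

*Passage to the limit in (P).* For fixed $s$ and $\theta$, a change of variable and Lemma 5 give

$$\begin{aligned}\frac1{w(V_j)}\int_{v_0}^{V_j}\big(R(s,e^{v+\theta})-w(v)\big)\,dv&=-a_j(s)+\int_{V_j}^{V_j+\theta}\frac{R(s,e^v)}{w(V_j)}\,dv+o(1)\\&\longrightarrow\theta-a(s).\end{aligned}\tag{3.5}$$

Fix $s_0,t\in\mathbb R$. On a small compact interval around $s_0$, put

$$\theta(s):=\log\big(1+t(g(s)-g(s_0))\big).$$

By (P), $s\mapsto R(s,e^{v+\theta(s)})$ is concave on this interval for all large $v$. By (3.5), so is $\theta(\cdot)-a(\cdot)$.

At almost every $s_0$, both $g$ and $a$ have second-order expansions. At such a point, concavity gives

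$$tg''(s_0)-t^2g'(s_0)^2\le a''(s_0)\qquad\forall t\in\mathbb R.$$

Maximizing over $t$ yields $\frac14(g''/g')^2\le a''$ almost everywhere. By (3.4), $E(g)\le8\sigma$, and we let $\sigma\downarrow\tau(\varphi)$. ∎

### 3.2 Sufficient Conditions

The last proof suggests looking for a function $\varphi$ whose logarithm contains a term $a(\langle c,\cdot\rangle)$ with $a''=\frac14(g''/g')^2$. For $g\in\mathcal G$ and $\rho\geq 0$, write

$$\kappa:=\frac{g''}{g'},\qquad W(\rho):=\frac{\max_{|s|\le\rho}g'(s)}{\min_{|s|\le\rho}g'(s)} .$$

**Proposition 7** *Let $u=g(\langle c,\cdot\rangle)$ with $\|c\|=1$ and $g\in\mathcal G$. Let $a\in C^1(\mathbb R)$ be nonnegative, with $a'$ locally absolutely continuous and $a''=\kappa^2/4$. Suppose that $U\in C^2(\mathbb R^n)$ and $\delta>0$ satisfy*

$$e^{U(y)}\langle\nabla^2U(y)d,d\rangle\ge\delta\,W(2\|y\|)^2\|d\|^2\qquad\forall y,d\in\mathbb R^n.\tag{3.6}$$

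*Then a positive multiple of $\varphi:=\exp\big(U+a(\langle c,\cdot\rangle)\big)$ belongs to $\Phi(u)$.*

**Proof.** Fix $t\in\mathbb R$ and $x\ne y$. Put $d:=y-x$, $\nu:=\langle c,d\rangle$ and $z_\theta:=x+\theta d$ for $\theta\in[0,1]$. Define

$$h(\theta):=(\varphi+tu)(z_\theta),\qquad\psi(\theta):=\log\varphi(z_\theta),\qquad\omega(\theta):=g'(\langle c,z_\theta\rangle).$$

The function $h'/\omega=e^\psi\psi'/\omega+t\nu$ is absolutely continuous, and its derivative does not depend on $t$. In the next formula, $\kappa$ is evaluated at $\langle c,z_\theta\rangle$, and $\nu\kappa$ is read as $0$ if $\nu=0$. Almost everywhere,

$$\begin{aligned}\omega\Big(\frac{h'}\omega\Big)'&=e^\psi\big(\psi''+(\psi')^2-\nu\kappa\psi'\big)\\&=e^\psi\Big(\langle\nabla^2U(z_\theta)d,d\rangle+\big(\psi'-\tfrac12\nu\kappa\big)^2\Big)\ge\delta\,W(2\|z_\theta\|)^2\|d\|^2.\end{aligned}\tag{3.7}$$

Let $G(\theta):=\int_0^\theta\omega$. Fix $\lambda\in\,]0,1[$ and set $\mu:=G(\lambda)/G(1)\in\,]0,1[$. Integration by parts gives

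$$(1-\mu)h(0)+\mu h(1)-h(\lambda)=\int_0^1\Gamma(\theta)\Big(\frac{h'}\omega\Big)'(\theta)\,d\theta,\tag{3.8}$$

where

$$\Gamma(\theta):=\frac{G(\min\{\lambda,\theta\})\,\big(G(1)-G(\max\{\lambda,\theta\})\big)}{G(1)}.$$

With $\rho:=\max\{\|x\|,\|y\|\}$, we have

$$\frac{\Gamma(\theta)}{\omega(\theta)}\ge\frac{\min\{\lambda,\theta\}(1-\max\{\lambda,\theta\})}{W(\rho)^2}\ge\frac{\lambda(1-\lambda)\theta(1-\theta)}{W(\rho)^2}.$$

On the quarter of the segment next to an endpoint of norm $\rho$, one has $2\|z_\theta\|\ge\rho$. The integrand in (3.8) is nonnegative, so we may keep only this quarter. Using (3.7) and $\int_0^{1/4}\theta(1-\theta)\,d\theta=5/192$, we obtain

$$\max\{h(0),h(1)\}-h(\lambda)\ge\frac{5\delta}{192}\lambda(1-\lambda)\|d\|^2.$$

Thus $\varphi+tu$ is strongly quasiconvex with modulus $5\delta/96$ for every $t$. Hence $\frac{96\gamma}{5\delta}\varphi\in\Phi(u)$. ∎

The two subsections combine into the main result.

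**Theorem 8** *Let $n\ge2$, and let $u:\mathbb R^n\to\mathbb R$ be continuous and nonconstant.*

*(a) $\Phi(u)\neq\emptyset$ if and only if $u=g(\langle c,\cdot\rangle)$ for some unit vector $c$ and some $g\in\mathcal G$.*

*(b) In that case, $\inf\{\tau(\varphi):\varphi\in\Phi(u)\}=E(g)/8$, whether $E(g)$ is finite or not.*

**Proof.** Necessity in (a) follows from Lemma 3 and Proposition 4.

For sufficiency, $\kappa^2$ is locally integrable, so we can take $a$ with $a''=\kappa^2/4$ and $a(0)=a'(0)=0$. Choose a convex function $\Theta\in C^2([0,+\infty[)$ with $\Theta'\ge1$, growing so fast that $\Theta(\rho^2)\ge2\log W(2\rho)$ for all $\rho\geq 0$. Then $U(y):=\Theta(\|y\|^2)$ satisfies (3.6) with $\delta=2$, and Proposition 7 applies.

In (b), the inequality "$\ge$" is Proposition 6. For the other one, assume $E(g)<+\infty$ and let

$$a'(s):=-\frac{E(g)}8+\frac14\int_{-\infty}^s\kappa^2.$$

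Then $|a'|\le E(g)/8$. Moreover, $a'$ vanishes somewhere, so we can normalize $a$ by $\min a=0$.

For $\varepsilon>0$, take $U(y):=\varepsilon\sqrt{1+\|y\|^2}$. The eigenvalues of its Hessian are at least $\varepsilon(1+\|y\|^2)^{-3/2}$. The Cauchy–Schwarz inequality gives $\log W(\rho)\le\sqrt{2\rho E(g)}$. As $e^U$ grows exponentially, (3.6) holds for some $\delta>0$. Proposition 7 now provides an element of $\Phi(u)$ of type at most $E(g)/8+\varepsilon$. ∎

**Remark 9** (i) The regularity threshold is visible in simple examples. If $g'(s)=1+|s|^\alpha$ with $\alpha>0$, then $\Phi(u)\ne\emptyset$ exactly when $\alpha>1/2$. For $g(s)=s^3$, the set $\Phi(u)$ is empty.

(ii) Both parts of Theorem 8 fail for $n=1$. Let $g$ be any continuous function such that $g(s)-s$ is nondecreasing. Then $h:=g^2+tg$ is a quadratic function of $g$. For $x<z<y$, it follows that

$$\max\{h(x),h(y)\}-h(z)\ge(g(z)-g(x))(g(y)-g(z))\ge(z-x)(y-z).$$

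So $\frac\gamma2g^2\in\Phi(g)$. Here $g$ need not be differentiable, and $g^2$ has quadratic growth whenever $g$ is Lipschitz-continuous.

## 4 Applications to Variational Inequalities

### 4.1 Inverse mixed variational inequalities

For (IMVI) on $K=\mathbb R^n$, assumption (A4) says that $\varphi+\langle x,T(\cdot)\rangle$ is $\gamma$-strongly quasiconvex for every $x\in\mathbb R^n$.

**Theorem 10** *Let $K=\mathbb R^n$, $n\ge2$, and let $T$ be continuous. There is a continuous $\varphi$ for which (IMVI) satisfies (A4) with modulus $\gamma$ if and only if one of the following cases occurs.*

*(a) $T$ is constant. The compatible $\varphi$ are then the continuous $\gamma$-strongly quasiconvex functions.*

*(b) $T$ is affine and nonconstant. The compatible $\varphi$ are then the $\gamma$-strongly convex functions.*

*(c) $T(y)=b_0+g(\langle c,y\rangle)b$, where $b\ne0$, $\|c\|=1$ and $g\in\mathcal G$ is not affine. The infimum of the exponential types of the compatible $\varphi$ is then $E(g)/8>0$.*

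**Proof.** Let $\mathcal V:=\{\langle x,T(\cdot)-T(0)\rangle:x\in\mathbb R^n\}$. The case $\mathcal V=\{0\}$ is (a). Otherwise, (A4) means that $\varphi\in\Phi(u)$ for every nonzero $u\in\mathcal V$.

If $\dim\mathcal V=1$, then $T=T(0)+u(\cdot)b$ for some nonconstant $u$ and some $b\neq0$. By Theorem 8, a compatible $\varphi$ exists exactly when $T$ is as in (b) or (c), and the assertion on types in (c) holds.

Suppose that $\dim\mathcal V\ge2$ and that a compatible $\varphi$ exists. By Theorem 8, the gradient of each nonzero element of $\mathcal V$ never vanishes and has constant direction. Take linearly independent elements $u_i=g_i(\langle c_i,\cdot\rangle)$, $i=1,2$.

If $c_1$ and $c_2$ were parallel, a nontrivial combination of $u_1$ and $u_2$ would have zero gradient at the origin. So $c_1$ and $c_2$ are linearly independent. Since

$$\nabla(u_1+u_2)(y)=g_1'(\langle c_1,y\rangle)c_1+g_2'(\langle c_2,y\rangle)c_2$$

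has constant direction, $g_1'(s_1)/g_2'(s_2)$ does not depend on $(s_1,s_2)\in\mathbb R^2$. Hence $u_1$ and $u_2$ are affine. As the pair was arbitrary, $T$ is affine.

Finally, let $T$ be affine and nonconstant. Then (A4) puts a line in $Q(\varphi)$, so $\varphi$ is $\gamma$-strongly convex by Lemma 2. Conversely, every $\gamma$-strongly convex $\varphi$ is compatible. ∎

**Corollary 11** *Let (IMVI) have continuous data on $\mathbb R^n$, $n\ge2$, and satisfy (A4) with modulus $\gamma$. Suppose that $\tau(\varphi)=0$, as happens when $\varphi$ has polynomial growth. Then either $T$ is constant and (IMVI) is the minimization of $\varphi$, or $T$ is affine and $\varphi$ is $\gamma$-strongly convex.*

**Remark 12** These statements cover every affine subspace $K=x_0+H$ with $\dim H\ge2$. Indeed, if $P_H$ is the orthogonal projection onto the linear subspace $H$, then for $x\in K$,

$$\varphi+\langle x,T(\cdot)\rangle=\varphi+\langle x_0,T(\cdot)\rangle+\langle x-x_0,P_HT(\cdot)\rangle .$$

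One therefore applies them to the operator $P_HT$ and the function $\varphi+\langle x_0,T(\cdot)\rangle$.

Case (c) is compatible with all the other assumptions of [7].

**Example 13** Let $T(y)=g(y_1)e_1$, where $g(s)=s+\arctan s$ and $e_1$ is the first coordinate vector. This operator is monotone and $2$-Lipschitz-continuous, so $f(x,y)+f(y,x)\le0$ and

$$f(x,z)-f(x,y)-f(y,z)=\langle x-y,T(z)-T(y)\rangle\le\|x-y\|^2+\|y-z\|^2.$$

This is the Lipschitz-type condition of [7] with $\eta=1$. Since $0<E(g)<+\infty$, Theorem 10 provides a continuous $\varphi$ of finite exponential type for which (A4) holds with $\gamma=13>12\eta$. Thus the convergence theorem of [7] applies.

The function $f(x,\cdot)$ is nonconvex for some $x$, because otherwise both $g$ and $-g$ would be convex. No $\varphi$ of subexponential growth is compatible with this operator.

### 4.2 Mixed variational inequalities

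Now $n\ge1$, and $K$ is any nonempty closed convex set. For (MVI), assumption (A4) reads $T(K)\subseteq Q(\varphi)$.

Nonconvex instances of the kind considered in [7, Example 25] exist in every dimension. Take $K=\{1\le y_1\le2\}$ and $\varphi(y)=(\|y\|^2-1)/y_1$, which is strictly concave along the first axis. For $\|p\|\le1/2$, the function $\varphi_p$ is a $1$-strongly convex function divided by an affine one with values in $]0,2]$. It is therefore $\frac12$-strongly quasiconvex by [7, Proposition 22(a)]. So (A4) holds whenever $\|T\|\le1/2$ on $K$.

We show that such nonconvexity can always be removed. Let $C$ be the closed convex hull of $T(K)$.

**Lemma 14** *If $T$ is continuous and $T(K)\subseteq Q(\varphi)$, then $C\subseteq Q(\varphi)$.*

**Proof.** Fix $x\ne y$ in $K$ and $\lambda\in\,]0,1[$. Let $\Delta$ be the left-hand side of (2.2) minus its right-hand side, for $h=\varphi$. Put $A(p):=\varphi_p(y)-\varphi_p(x)$, which is affine in $p$. For these $x,y,\lambda$, inequality (2.1) for $\varphi_p$ is equivalent to

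$$\Delta\le\max\{-\lambda A(p),(1-\lambda)A(p)\}.$$

If $\Delta\le0$, this holds for all $p$. If $\Delta>0$, it holds exactly on two disjoint closed half-spaces. The connected set $T(K)$ lies in one of them, and hence so does $C$. ∎

**Lemma 15** *Let $[p,q]\subseteq Q(\varphi)$ and $x,y\in K$. Suppose that, on the segment $[x,y]$, the function $\varphi_p$ is minimized at $x$ and $\varphi_q$ is minimized at $y$. Then $\varphi$ is $\gamma$-strongly convex on $[x,y]$, and*

$$\varphi_p(y)-\varphi_p(x)\ge\frac\gamma2\|y-x\|^2,\qquad\langle p-q,y-x\rangle\ge\gamma\|y-x\|^2.\tag{4.1}$$

**Proof.** By quasiconvexity, $\varphi_p$ is nondecreasing and $\varphi_q$ is nonincreasing along the segment from $x$ to $y$. For any $x',y'\in[x,y]$, some $p'\in[p,q]$ therefore satisfies $\varphi_{p'}(x')=\varphi_{p'}(y')$. Lemma 2 gives strong convexity on $[x,y]$.

In (2.2) for $\varphi_p$, bound the left-hand side from below by $\varphi_p(x)$, cancel this term, divide by $\lambda$ and let $\lambda\downarrow0$. This proves the first inequality in (4.1). Adding its analogue for $\varphi_q$ proves the second. ∎

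**Theorem 16** *Let (MVI) have continuous data and satisfy (A4) with modulus $\gamma$. Then there is a proper, lower semicontinuous, $\gamma$-strongly convex function $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ such that, for every $p\in C$, the functions $\varphi_p$ and $\psi_p$ have the same unique minimizer and the same minimal value on $K$. In particular, replacing $\varphi$ by $\psi$ does not change the solutions of (MVI), for $T$ or for any other operator with values in $C$.*

**Proof.** By Lemmas 1 and 14, $\varphi_p$ has a unique minimizer $x_p$ on $K$ for each $p\in C$. As in convex interpolation (see [15]), set

$$\psi(y):=\sup_{p\in C}\Big\{\varphi(x_p)-\langle p,y-x_p\rangle+\frac\gamma2\|y-x_p\|^2\Big\}.$$

This function is lower semicontinuous and $\gamma$-strongly convex. The first inequality in (4.1) shows that $\psi(x_q)=\varphi(x_q)$ for all $q\in C$. By definition, $\psi_p(y)\ge\varphi_p(x_p)+\frac\gamma2\|y-x_p\|^2$, which proves the first assertion.

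The second follows because $\bar x$ solves (MVI) exactly when it minimizes $\varphi_{T(\bar x)}$ on $K$. ∎

The constant $\gamma/2$ in (4.1) is not available for a single function. For instance, $t\mapsto\gamma t^2/4$ is $\gamma$-strongly quasiconvex on $[0,+\infty[$.

We now apply Lemma 15 to the method of [9], which is the algorithm of [7] without inertia and relaxation:

$$x^{k+1}\in\operatorname*{argmin}_{x\in K}\Big\{f(x^k,x)+\frac1{2\beta}\|x-x^k\|^2\Big\}.\tag{4.2}$$

**Proposition 17** *Under the hypotheses of Theorem 16, let $\bar x$ solve (MVI), and let $z$ be obtained from $y\in K$ by one step of (4.2). Then, for at least one $b\in\{\beta/2,\beta\}$,*

$$(1+b\gamma)\|z-\bar x\|\le\|y-\bar x-b(T(y)-T(\bar x))\|.\tag{4.3}$$

**Proof.** We may assume $r:=\|z-\bar x\|>0$. Put

$$\xi:=\frac{z-\bar x}r,\qquad s:=\langle T(\bar x)-T(y),\xi\rangle,\qquad h(t):=\varphi_{T(y)}(\bar x+t\xi)\quad(0\le t\le r).$$

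Both $h$ and $\bar h(t):=h(t)+st$ are $\gamma$-strongly quasiconvex, and $\bar h$ is minimized at $0$. Comparing $z$ with $\bar x+t\xi$ in (4.2) gives

$$D:=\liminf_{t\uparrow r}\frac{h(r)-h(t)}{r-t}\le\frac1\beta\langle y-z,\xi\rangle .$$

Let $t_0$ be the minimizer of $h$ on $[0,r]$. There are three cases.

(i) If $s\le0$, then (2.1) for $\bar h$ on $[0,r]$ gives $D+s\ge\gamma r/2$. Hence $D\ge(\gamma r-s)/2$.

(ii) If $s>0$ and $t_0<r$, then $s\ge\gamma t_0$. This is trivial for $t_0=0$, and otherwise follows from (4.1) on $[\bar x,\bar x+t_0\xi]$. Inequality (2.1) for $h$ on $[t_0,r]$ then gives $D\ge\gamma(r-t_0)/2\ge(\gamma r-s)/2$.

(iii) If $s>0$ and $t_0=r$, then $\bar h$ is $\gamma$-strongly convex on $[0,r]$ by Lemma 15. Since it is minimized at $0$, we get $D+s\ge\gamma r$.

In every case, $\langle y-z,\xi\rangle\ge b(\gamma r-s)$ for some $b\in\{\beta/2,\beta\}$. Equivalently,

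$$(1+b\gamma)r\le\langle y-\bar x-b(T(y)-T(\bar x)),\xi\rangle,$$

which implies (4.3). ∎

**Theorem 18** *Let $\gamma,L,\beta>0$. Consider all problems (MVI), in all dimensions, that have continuous data, satisfy (A4) with modulus $\gamma$, and have a monotone $L$-Lipschitz-continuous operator. Every sequence (4.2) converges to the solution, for every such problem, if and only if*

$$\beta(L^2-\gamma^2)<2\gamma.\tag{4.4}$$

*In that case the convergence is linear:*

$$\|x^{k+1}-\bar x\|\le\max\{q(\beta/2),q(\beta)\}\,\|x^k-\bar x\|,\qquad q(b):=\frac{\sqrt{1+b^2L^2}}{1+b\gamma}.$$

**Proof.** A continuous pseudomonotone bifunction that vanishes on the diagonal and satisfies (A4) has a unique equilibrium point ([9, Proposition 3.1]; see also [7, Remark 3(i)]). Hence $\bar x$ exists. The iteration is well defined by coercivity.

Monotonicity and Lipschitz continuity bound the right-hand side of (4.3) by $\sqrt{1+b^2L^2}\,\|y-\bar x\|$, which gives the estimate. Moreover, $q(b)<1$ exactly when $b(L^2-\gamma^2)<2\gamma$. Under (4.4), this holds for both values of $b$.

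For necessity, take $K=\mathbb R^2$ and $\varphi=\frac\gamma2\|\cdot\|^2$, and let $T$ be $L$ times the rotation by $\pi/2$. Then $\bar x=0$ and $\|x^{k+1}\|=q(\beta)\|x^k\|$. ∎

The factor $q$ and the rotation example are familiar from convex forward-backward splitting (see, for instance, [2]). What is new is that the range (4.4) does not shrink when strong convexity is weakened to (A4).

**Remark 19** The numerical tests in [7, Examples 26–28] do not satisfy (A4). In each of them $T(K)$ contains a line, so Lemma 2, or already [10], would force $\varphi$ to be convex.

In the first two, $\varphi$ is a positive multiple of $\sqrt{\|\cdot\|}$ on an open set. In the third, the numerator equals $-0.7$ at $(0,-0.1)$, where the denominator vanishes. Along a transversal line through this point, parametrized by the value $t\in[1,10]$ of the denominator, $\varphi$ is thus $-0.7/t$ plus an affine function. This does not affect the convergence theorems of [7], but those theorems do not explain the experiments.

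## 5 Conclusions

For continuous data on $\mathbb R^n$, $n\ge2$, we have determined the operators for which (IMVI) can satisfy (A4). Apart from minimization problems, nonconvex instances exist only for operators of rank one with a profile in $\mathcal G$. They require exponential growth, with sharp threshold $E(g)/8$ for the type.

For (MVI) with continuous data, assumption (A4) hides a strongly convex problem with the same modulus. When the operator is monotone and Lipschitz-continuous, the standard proximal point method has the same range of constant step sizes as in the strongly convex case.

We have not classified inverse problems on feasible sets other than affine subspaces. On half-spaces and slabs, linear-fractional operators also appear, and the corresponding classification remains open.
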